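\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\bs{X}}
\newcommand{\C}{\bs{C}}
\newcommand{\U}{\bs{U}}
\newcommand{\p}{\bs{p}}
\newcommand{\q}{\bs{q}}
\newcommand{\e}{\bs{e}}
\newcommand{\uu}{\bs{u}}
\newcommand{\OO}{\bs{O}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Cumulative Step-size Adaptation with Covariance Matrix Adaptation on Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The CMA-ES adapts a step-size and a covariance matrix, each with the help of a cumulative path. Chotard, Auger and Hansen computed the divergence rate of the step-size on linear functions for a single parent, a fixed covariance matrix and a simplified step-size rule. This article obtains the rate with weighted recombination, the original rule, both paths, and the rank-one and rank-$\mu$ updates. Under a condition on the learning rates, which we prove for their default values in every dimension $n\ge2$, the normalized covariance matrix converges to a random matrix of rank one, and its adaptation changes the step-size only by a convergent factor. We also find the exact divergence rate of the parent, and all non-increasing weights for which the step-size diverges geometrically.
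\end{abstract}

\section{Introduction}

An evolution strategy (ES) minimizes a function $f:\R^n\to\R$ by drawing $\lambda$ children
\[
\X+\sigma\,\bs{\NN}(\bs0,\C)
\]
around a parent $\X$, ranking them, and moving the parent to a weighted mean of the best ones. The Covariance Matrix Adaptation Evolution Strategy (CMA-ES) \cite{ho01,tutorial} learns $\C$ from the selected steps and controls $\sigma$ by Cumulative Step-size Adaptation (CSA). A smooth function looks linear when $\sigma$ is much too small, so on a linear function the steps ought to grow quickly.

Chotard, Auger and Hansen \cite[Theorem~2]{cah} proved that $\sigma$ grows geometrically, at an explicit rate, for the $(1,\lambda)$-ES with $\C$ equal to the identity and a rule based on the squared length of the path. They obtained the rate of the parent without cumulation \cite{cahtr} and left the case with cumulation open. They later treated a linear constraint \cite{constraint}. Tour\'e, Auger and Hansen \cite{tah} allowed recombination, with the squared rule, no cumulation and no covariance matrix adaptation. They showed that growth of $\sigma$ on linear functions yields linear behaviour on smooth scaling-invariant functions, and gave sufficient conditions on the weights for this growth. The same growth is a hypothesis of Gissler's local convergence theorem \cite{gissler26}. For the CMA-ES itself, Gissler et al.\ proved the irreducibility of a normalized chain \cite{gwah}, and Gissler proved linear convergence on ellipsoidal functions \cite{thesis}. To our knowledge, the divergence rate on linear functions has not been determined when cumulation and covariance matrix adaptation act together.

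We determine it in this paper, for the CMA-ES as formulated in \cite{gwah}, that is, without negative weights and without stalling of the rank-one path. The difficulty is that CSA sees selection in the direction $\C^{1/2}\nabla f$. This direction moves with $\C$, and its motion affects the length of the path. We prove that it converges, because $\C$ degenerates. The invariances of the algorithm reduce every strictly increasing transformation of a non-constant affine function to $f(\bs x)=-[\bs x]_1$, which we use throughout.

Section~\ref{sec:algo} defines the algorithm. Sections~\ref{sec:without} and~\ref{sec:with} give the divergence rates without and with covariance matrix adaptation; the main result is Theorem~\ref{th:main}. Section~\ref{sec:gamma} verifies its hypothesis for the default parameters, and Section~\ref{sec:summary} is a summary.

\paragraph*{Notations}
The $i$th coordinate of $\bs x$ is $[\bs x]_i$, and $(\e_i)$ is the canonical basis. Vectors carry the Euclidean norm and matrices the operator norm; $\C^{1/2}$ is the symmetric square root. We write $\NN$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\bs\NN_n$ for a standard normal vector of $\R^n$. The order statistics of $\lambda$ independent copies of $\NN$ are $\NN_{(1)}\ge\dots\ge\NN_{(\lambda)}$. A sequence $z_t$ converges \emph{geometrically} to $z$ if $\limsup\frac1t\ln\|z_t-z\|<0$.

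\section{The $(\mu/\mu_w,\lambda)$-CMA-ES}\label{sec:algo}

Let $\lambda\ge2$, and let $w_1\ge\dots\ge w_\lambda\ge0$ be weights with sum $1$, of which $\mu$ are positive. Put $\nu=1/\sum_iw_i^2$, often written $\mu_{\rm eff}$. At iteration $t$ the children are $\X_t+\sigma_t\C_t^{1/2}\U_{t,i}$ for $1\le i\le\lambda$, where the $\U_{t,i}$ are independent standard normal vectors. Let $\U_{t,(i)}$ be the vector of the $i$th best child and let $\bs\xi_t=\sqrt\nu\sum_iw_i\U_{t,(i)}$. The parent, the step-size path and the step-size follow
\begin{align}
\X_{t+1}&=\X_t+\nu^{-1/2}\sigma_t\C_t^{1/2}\bs\xi_t\enspace,\label{eq:X}\\
\p_{t+1}&=(1-c)\p_t+\sqrt{c(2-c)}\,\bs\xi_t\enspace,\label{eq:p}\\
\sigma_{t+1}&=\sigma_t\exp\Big(\frac c{d_\sigma}\psi(\|\p_{t+1}\|)\Big)\enspace,\label{eq:sigma}
\end{align}
with $0<c\le1$ and $d_\sigma>0$. The rule $\psi:[0,\infty)\to\R$ is any strictly increasing function such that
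\begin{equation}\label{eq:psi}
\E\,\psi(\|\bs\NN_n\|)=0\enspace,\qquad|\psi(r)-\psi(r')|\le{\rm const}\cdot(1+r+r')|r-r'|\enspace.
\end{equation}
Examples are the original rule $\psi_1(r)=r/\E\|\bs\NN_n\|-1$ and the squared rule $\psi_2(r)=(r^2/n-1)/2$ analysed in \cite{cah,tah}.

The covariance matrix has its own path $\q_t$, with parameter $0<c_c\le1$, and two learning rates $c_1,c_\mu\ge0$ with $c_1+c_\mu<1$. Setting
\[
a=1-c_c\enspace,\quad b=\sqrt{1-a^2}\enspace,\quad\tau=b\sqrt{c_1}\enspace,\quad\kappa=1-c_1-c_\mu\enspace,
\]
the updates are
\begin{align}
\q_{t+1}&=a\q_t+b\,\C_t^{1/2}\bs\xi_t\enspace,\label{eq:q}\\
\C_{t+1}&=\kappa\C_t+c_1\q_{t+1}\q_{t+1}^\top+c_\mu\sum_iw_i\C_t^{1/2}\U_{t,(i)}\U_{t,(i)}^\top\C_t^{1/2}\enspace.\label{eq:C}
\end{align}
When $c_1=0$ the path $\q_t$ has no effect and we take $c_c=1$. The initial state is arbitrary, with $\sigma_0>0$ and $\C_0$ positive definite. It is deterministic, except that $\p_0$ may be an independent standard normal vector, as in \cite{cah}. Let $\F_t$ be generated by $\p_0$ and the samples of the iterations before $t$.

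\paragraph{Preliminary results on linear functions.}
Define
\[
s_t=[\C_t]_{11}\enspace,\qquad\uu_t=(\C_t/s_t)^{1/2}\e_1\enspace.
\]
Then $\|\uu_t\|=1$ and $[\C_t^{1/2}\U]_1=\sqrt{s_t}\,\uu_t^\top\U$, so the children are ranked by decreasing $\uu_t^\top\U_{t,i}$. Fix an orthogonal matrix $\OO_0$ with $\OO_0\e_1=\uu_0$. Obtain $\OO_{t+1}$ by multiplying $\OO_t$ on the left by the rotation that takes $\uu_t$ to $\uu_{t+1}$ and fixes the vectors orthogonal to both. It is well defined because all the $[\uu_t]_1$ are positive. Thus $\OO_t$ is $\F_t$-measurable, and
\begin{equation}\label{eq:O}
\OO_t\e_1=\uu_t\enspace,\qquad\|\OO_{t+1}-\OO_t\|=\|\uu_{t+1}-\uu_t\|\enspace.
\end{equation}
In this moving frame, Lemma~1 of \cite{cah} remains true.

\begin{lemma}\label{lem:steps}
The family $(\OO_t^\top\U_{t,(i)})_{i\le\lambda}$ is independent of $\F_t$. Its first coordinates $\bs x_t=(x_{t,i})_{i\le\lambda}$ are distributed as $(\NN_{(i)})_{i\le\lambda}$. All its other coordinates are independent standard normal variables, independent of $\bs x_t$.
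\end{lemma}
\begin{proof}
Given $\F_t$, the vectors $\OO_t^\top\U_{t,i}$ are independent and standard normal, and the ranking depends only on their first coordinates.
\qed\end{proof}

We will use the i.i.d.\ pairs
\[
Z_t=\sqrt\nu\sum_iw_ix_{t,i}\enspace,\qquad Q_t=\sum_iw_ix_{t,i}^2\enspace,
\]
writing $(Z,Q)$ for a generic pair and $m=\E Z$. The vectors $\hat{\bs\xi}_t=\OO_t^\top\bs\xi_t$ are i.i.d., with first coordinate $Z_t$ and independent standard normal other coordinates. Define $\hat\p_t$ and $\hat\sigma_t$ by Eqs.~\eqref{eq:p} and~\eqref{eq:sigma} with $\hat{\bs\xi}_t$ in place of $\bs\xi_t$, starting from $\OO_0^\top\p_0$ and $\sigma_0$. Then $(\hat\sigma_t)$ has the law of the step-size of an ES whose covariance matrix stays equal to the identity. If $c_1=c_\mu=0$, then $\OO_t$ is constant and $\hat\sigma_t=\sigma_t$.

We say that a sequence $W_t$ has \emph{bounded moments} if $\sup_t\E|W_t|^k<\infty$ for every $k$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $|W_t|\le t^{1/4}$ for all large $t$. The sequence $\|\bs\xi_t\|$ has bounded moments, and by Eq.~\eqref{eq:p} so have $\|\p_t\|$ and $\|\hat\p_t\|$.

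\section{Divergence rate without covariance matrix adaptation}\label{sec:without}

We first identify the rate of $\hat\sigma_t$, and then its sign. Let $\omega_k=\sqrt{c(2-c)}(1-c)^k$, so that $\sum_{k\ge0}\omega_k^2=1$, and put
\begin{equation}\label{eq:Delta}
\Delta=\frac c{d_\sigma}\,\E\,\psi\Big(\Big\|\sum_{k\ge0}\omega_k\hat{\bs\xi}_k\Big\|\Big)\enspace.
\end{equation}
This number does not depend on $c_1$, $c_\mu$ or $c_c$.

\begin{proposition}\label{pr:rate}
Almost surely and in $L^1$, $\frac1t\ln(\hat\sigma_t/\sigma_0)\to\Delta$. For the squared rule,
\begin{equation}\label{eq:explicit}
\Delta=\frac1{2d_\sigma n}\Big(2(1-c)(\E Z)^2+c\big(\E Z^2-1\big)\Big)\enspace.
\end{equation}
\end{proposition}
\begin{proof}
Extend the i.i.d.\ sequence $\hat{\bs\xi}_t$ to negative times. The sequence $\p^*_t=\sum_k\omega_k\hat{\bs\xi}_{t-1-k}$ is stationary and ergodic, and $\hat\p_t-\p_t^*=(1-c)^t(\hat\p_0-\p^*_0)$. The ergodic theorem and Eq.~\eqref{eq:psi} give the almost sure limit. The variables $\frac1t\ln(\hat\sigma_t/\sigma_0)$ are bounded in $L^2$, so they also converge in $L^1$. Finally $(\sum_k\omega_k)^2=(2-c)/c$, hence $\E\|\p_0^*\|^2=n-1+\Var Z+m^2(2-c)/c$, which gives Eq.~\eqref{eq:explicit}.
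\qed\end{proof}

Second moments do not decide the sign of $\Delta$ for the original rule, so we compare distributions. The proof uses the fact that the density of a maximum of standard normal variables is $\varphi$ times a non-decreasing function. This fact and its proof are taken from Chernozhukov, Chetverikov and Kato \cite{cck}.

\begin{lemma}\label{lem:dom}
Let $\alpha=\sqrt{\nu/\lambda}\in(0,1]$ and $\alpha'=\sqrt{1-\alpha^2}$. Then $Z$ is distributed as $\alpha G+\alpha'T$, where $G$ is standard normal and independent of $T$, and $T$ stochastically dominates $|\NN|$. If the $\lambda$ weights are not all equal, then $\alpha'>0$, and $T$ has the law of $|\NN|$ if and only if $\lambda=2$.
\end{lemma}
\begin{proof}
For equal weights $\alpha=1$ and $Z$ is standard normal. Otherwise write
\[
\sqrt\nu\,\bs w=\alpha\lambda^{-1/2}(1,\dots,1)+\alpha'\bs v\enspace,
\]
where $\bs v$ is a unit vector whose coordinates are non-increasing and sum to $0$. Let $\Omega$ be the set of distinct vectors obtained by permuting these coordinates; then $|\Omega|\ge\lambda$. By the rearrangement inequality, $Z$ is distributed as $\alpha G+\alpha'T$ with
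\[
G=\lambda^{-1/2}\sum_i[\bs\NN_\lambda]_i\enspace,\qquad T=\max_{\bs y\in\Omega}\bs y^\top\bs\NN_\lambda\enspace.
\]
These are independent, since $\Omega$ is orthogonal to $(1,\dots,1)$. The elements of $\Omega$ sum to $\bs0$, so $T\ge0$. For $\lambda=2$ we have $\Omega=\{\pm\bs v\}$, and $T$ has the law of $|\NN|$.

Let $\lambda\ge3$. The maximizer $\bs y$ is almost surely unique, and the variables $(\bs z-(\bs z^\top\bs y)\bs y)^\top\bs\NN_\lambda$ are jointly independent of $\bs y^\top\bs\NN_\lambda$. Hence $T$ has density $K\varphi$, where
\[
K(x)=\sum_{\bs y\in\Omega}\Pr\Big((\bs z-(\bs z^\top\bs y)\bs y)^\top\bs\NN_\lambda\le(1-\bs z^\top\bs y)\,x\ \text{ for all }\bs z\in\Omega\setminus\{\bs y\}\Big)\enspace.
\]
As $\bs z^\top\bs y<1$, the function $K$ is non-decreasing and tends to $|\Omega|\ge3$. Since $T\ge0$, we have $\int_0^\infty(K-2)\varphi=0$. Therefore $\Pr(T>x)-\Pr(|\NN|>x)=\int_x^\infty(K-2)\varphi$ is non-negative for $x\ge0$ and positive for large $x$.
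\qed\end{proof}

In particular $Z$ has a bounded, everywhere positive density. The lemma also settles the sign of the rate in all cases.

\begin{theorem}\label{th:sign}
For every rule $\psi$ and every dimension, $\Delta=0$ if the $\lambda$ weights are all equal, or if $\lambda=2$ and $c=1$. In all other cases $\Delta>0$, and the step-size without covariance matrix adaptation diverges geometrically.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dom}, the first coordinate of the series in Eq.~\eqref{eq:Delta} is distributed as $\alpha G+\alpha'\sum_k\omega_kT_k$, with independent copies $T_k$ of $T$. Thus $\Delta=\frac c{d_\sigma}\E\,\Psi(\sum_k\omega_kT_k)$, where
\[
\Psi(y)=\E\,\psi\Big(\sqrt{(\alpha G+\alpha'y)^2+\|\bs\NN_{n-1}\|^2}\Big)
\]
with $G$ and $\bs\NN_{n-1}$ independent. By Eq.~\eqref{eq:psi}, $\E\,\Psi(\NN)=0$. If $\alpha'=0$, then $\Psi=0$. Otherwise $\Psi$ is even and strictly increasing in $|y|$, because $\Pr(|\alpha G+\alpha'y|>x)$ has these properties for every $x>0$. Choose i.i.d.\ pairs $(T_k,\NN_k)$ with $\NN_k$ standard normal and $T_k\ge|\NN_k|$. Then
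\[
\sum_k\omega_kT_k\ \ge\ \sum_k\omega_k|\NN_k|\ \ge\ \Big|\sum_k\omega_k\NN_k\Big|\enspace,
\]
and the last variable has the law of $|\NN|$. With positive probability, the first inequality is strict if $\lambda\ge3$, and the second if $c<1$. Both are equalities if $\lambda=2$ and $c=1$.
\qed\end{proof}

For $c=1$ and the squared rule, the theorem gives $\E Z^2>1$ whenever $\lambda\ge3$ and $w_1>w_\lambda$. The growth condition of \cite{tah}, which is Eq.~(11) of \cite{gissler26}, is therefore automatic for all such non-increasing weights.

\section{Divergence rate with covariance matrix adaptation}\label{sec:with}

We now let $\C_t$ evolve. We study its variance $s_t$ along the gradient, show that the variance left after regression on the first coordinate is negligible compared with $s_t$, and deduce that $\uu_t$ converges.

Put $y_t=\sqrt{c_1/s_t}\,[\q_t]_1$ and $M_t=s_{t+1}/s_t$. Eqs.~\eqref{eq:q} and~\eqref{eq:C} give
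\begin{equation}\label{eq:y}
M_t=\kappa+c_\mu Q_t+(ay_t+\tau Z_t)^2\enspace,\qquad y_{t+1}=\frac{ay_t+\tau Z_t}{\sqrt{M_t}}\enspace.
\end{equation}
So $(y_t)_{t\ge1}$ is a Markov chain on $[-1,1]$, and $\ln M_t$ has bounded moments.

\begin{lemma}\label{lem:gamma}
The chain $(y_t)$ has a unique invariant probability $\pi$, and almost surely
\begin{equation}\label{eq:gamma}
\frac1t\ln\sqrt{s_t}\ \longrightarrow\ \gamma:=\frac12\int\E\ln\big(\kappa+c_\mu Q+(ay+\tau Z)^2\big)\,\pi(dy)\enspace.
\end{equation}
\end{lemma}
\begin{proof}
If $c_1=0$, then $y_t=0$ and the $M_t$ are i.i.d. For $c_1>0$ we use two classical results. First, a chain generated by i.i.d.\ continuous non-decreasing maps of a compact interval has a unique invariant probability if, for some point, the image of the interval lies below it with positive probability and above it with positive probability \cite{df}. Second, for a Feller chain on a compact metric space with a unique invariant probability $\pi$, the time averages of a continuous function converge almost surely to its $\pi$-integral, from every starting point \cite{breiman}.

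The maps in Eq.~\eqref{eq:y} are continuous and non-decreasing in $y_t$. They are positive on $[-1,1]$ when $\tau Z_t>1$ and negative when $\tau Z_t<-1$, so both results apply. The expectation $\E(\ln M_t\mid\F_t)$ is a continuous function of $y_t$. The martingale differences $\ln M_t-\E(\ln M_t\mid\F_t)$ have bounded variances, so their averages tend to $0$.
\qed\end{proof}

Our condition on the parameters is
\begin{equation}\label{eq:A}
2\gamma\,(1-\vartheta)>\vartheta\ln\frac1\kappa\enspace,\qquad\text{where }\ \vartheta=\frac{a^4c_\mu w_1}{b^2}\enspace.\tag{A}
\end{equation}
It implies $\gamma>0$, since $2\gamma\ge\ln\kappa$. It is equivalent to $\gamma>0$ if $c_\mu=0$, $c_1=0$ or $c_c=1$. Section~\ref{sec:gamma} proves it for the default parameters.

\begin{proposition}\label{pr:collapse}
Under \eqref{eq:A} there is a random vector $\bs\beta$ with $[\bs\beta]_1=1$ such that, almost surely, $\C_t/s_t\to\bs\beta\bs\beta^\top$ and $\uu_t\to\bs\beta/\|\bs\beta\|$ geometrically.
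\end{proposition}
\begin{proof}
Let $\bs\beta_t=\C_t\e_1/s_t$. Fix $j\ge2$ and set
\[
\bs\ell_t=\e_j-[\bs\beta_t]_j\e_1\enspace,\qquad R_t=\bs\ell_t^\top\C_t\bs\ell_t>0\enspace,\qquad P_t=\sqrt{c_1}\,\bs\ell_t^\top\q_t\enspace.
\]
We control $V_t=R_t+KP_t^2$, where now $K=a^2/b^2$, so that $1+K=1/b^2$. An iteration is split in two: first $\C$ and $\q$ are updated, then $\bs\ell$.

As $\bs\ell_t^\top\C_t\e_1=0$, the vector $\C_t^{1/2}\bs\ell_t$ is orthogonal to $\uu_t$. By Lemma~\ref{lem:steps}, the variables $\varepsilon_i=\bs\ell_t^\top\C_t^{1/2}\U_{t,(i)}/\sqrt{R_t}$ are i.i.d.\ standard normal given $\F_t$ and $\bs x_t$. Write $\E'$ for the expectation given $\F_t$ and $\bs x_t$, under which $M_t$ and $y_{t+1}$ are constants. We have
\begin{align*}
\tilde P&:=\sqrt{c_1}\,\bs\ell_t^\top\q_{t+1}=aP_t+\tau\sqrt{\nu R_t}\sum_iw_i\varepsilon_i\enspace,\\
\tilde R&:=\bs\ell_t^\top\C_{t+1}\bs\ell_t=\kappa R_t+\tilde P^2+c_\mu R_t\sum_iw_i\varepsilon_i^2\enspace.
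\end{align*}
Consequently the first half of the iteration preserves $V$ in the mean:
\begin{equation}\label{eq:mart}
\E'(\tilde R+K\tilde P^2)=(\kappa+c_\mu)R_t+b^{-2}(a^2P_t^2+b^2c_1R_t)=V_t\enspace.
\end{equation}

For the second half, let $D=\bs\ell_t^\top\C_{t+1}\e_1/\sqrt{s_{t+1}}=\sqrt{s_{t+1}}\,[\bs\beta_{t+1}-\bs\beta_t]_j$. By Eq.~\eqref{eq:C},
\[
D=y_{t+1}\tilde P+B\enspace,\qquad B=c_\mu\sqrt{R_t/M_t}\sum_iw_ix_{t,i}\varepsilon_i\enspace.
\]
Since $\bs\ell_{t+1}=\bs\ell_t-D\e_1/\sqrt{s_{t+1}}$, we get $R_{t+1}=\tilde R-D^2$ and $P_{t+1}=\tilde P-y_{t+1}D$. Using $|y_{t+1}|\le1$,
\[
P_{t+1}^2-\tilde P^2=-2(D-B)D+y_{t+1}^2D^2\le2BD-D^2\enspace.
\]
Therefore
\begin{equation}\label{eq:excess}
V_{t+1}-(\tilde R+K\tilde P^2)\le2KBD-(1+K)D^2\le\frac{K^2B^2}{1+K}=\frac{a^4}{b^2}B^2\enspace.
\end{equation}
Moreover $\E'B^2\le c_\mu w_1R_t\cdot c_\mu Q_t/M_t$, and $c_\mu Q_t/M_t\le1-\kappa/M_t\le\ln(M_t/\kappa)$. With Eqs.~\eqref{eq:mart} and~\eqref{eq:excess} this gives
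\[
\E'V_{t+1}\le V_t\big(1+\vartheta\ln(M_t/\kappa)\big)\le V_t\,(M_t/\kappa)^\vartheta\enspace.
\]
Thus $V_t\kappa^{\vartheta t}s_t^{-\vartheta}$ is a non-negative supermartingale, and is almost surely bounded. By Lemma~\ref{lem:gamma} and \eqref{eq:A},
\begin{equation}\label{eq:decay}
\limsup_{t\to\infty}\frac1t\ln\frac{V_t}{s_t}\le-2\gamma(1-\vartheta)+\vartheta\ln\frac1\kappa<0\enspace.
\end{equation}

Next, $D^2\le\tilde R$ and $\E'\tilde R\le V_t$, so $\Pr(D^2>t^2V_t)\le t^{-2}$. By the Borel--Cantelli lemma, almost surely $[\bs\beta_{t+1}-\bs\beta_t]_j^2\le t^2V_t/(\kappa s_t)$ for large $t$. This holds for each $j\ge2$, and $[\bs\beta_t]_1=1$, so $\bs\beta_t$ converges geometrically to some $\bs\beta$. The matrix $\C_t/s_t-\bs\beta_t\bs\beta_t^\top$ is positive semidefinite by the Cauchy--Schwarz inequality. Its diagonal entries are $0$ and the ratios $R_t/s_t$ for $j=2,\dots,n$. By Eq.~\eqref{eq:decay} it tends to zero geometrically, which proves the first limit. The second follows from $(\bs\beta\bs\beta^\top)^{1/2}\e_1=\bs\beta/\|\bs\beta\|$ and the inequality $\|\bs A^{1/2}-\bs B^{1/2}\|\le\|\bs A-\bs B\|^{1/2}$ for positive semidefinite matrices \cite[Theorem~X.1.1]{bhatia}.
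\qed\end{proof}

Krause, Arbon\`es and Igel \cite{kai} observed, when comparing two square roots of $\C_t$, that a rotation of the steps is harmless to CSA once it converges. They assumed that the normalized covariance matrix converges. We use the same idea, with the convergence supplied by Proposition~\ref{pr:collapse}.

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:A} holds, or that $c_1=c_\mu=0$ (in which case $\gamma=0$). Let $0<c\le1$, $d_\sigma>0$ and the rule $\psi$ be arbitrary.
\begin{enumerate}
\item[(i)] Almost surely $\sigma_t/\hat\sigma_t$ converges to a limit in $(0,\infty)$. Almost surely and in $L^1$,
\[
\frac1t\ln\frac{\sigma_t}{\sigma_0}\ \longrightarrow\ \Delta\enspace,
\]
where $\Delta$ is given by Eq.~\eqref{eq:Delta}, and by Eq.~\eqref{eq:explicit} for the squared rule. It is positive unless the $\lambda$ weights are all equal or $(\lambda,c)=(2,1)$.
\item[(ii)] If $\Delta+\gamma>0$, as is always the case under \eqref{eq:A}, then almost surely
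\[
\lim_{t\to\infty}\frac1t\ln\|\X_t\|=\lim_{t\to\infty}\frac1t\ln|f(\X_t)|=\lim_{t\to\infty}\frac1t\ln\Big(-\min_{k\le t}f(\X_k)\Big)=\Delta+\gamma\enspace.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases, almost surely, $\uu_t$ converges geometrically and $\|\C_t\|/s_t$ is bounded.

(i) Let $\bs d_t=\p_t-\OO_t\hat\p_t$. Since $\bs\xi_t=\OO_t\hat{\bs\xi}_t$, we have $\p_{t+1}-\OO_t\hat\p_{t+1}=(1-c)\bs d_t$. By Eq.~\eqref{eq:O},
\[
\|\bs d_{t+1}\|\le(1-c)\|\bs d_t\|+\|\uu_{t+1}-\uu_t\|\,\|\hat\p_{t+1}\|\enspace.
\]
Both paths are almost surely $O(t^{1/4})$. Hence $\bs d_t\to\bs0$ geometrically, and by Eq.~\eqref{eq:psi} the series $\sum_t|\psi(\|\p_t\|)-\psi(\|\hat\p_t\|)|$ converges. So $\ln(\sigma_t/\hat\sigma_t)$ has a finite limit. Proposition~\ref{pr:rate} gives the almost sure rate, boundedness in $L^2$ gives convergence in $L^1$, and Theorem~\ref{th:sign} gives the sign.

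(ii) Put $r=\Delta+\gamma$, $Y_t=[\X_t]_1=-f(\X_t)$ and $S_t=\sigma_t\sqrt{s_t/\nu}$. Then
\[
Y_{t+1}=Y_t+S_tZ_t\enspace,\qquad\frac1t\ln S_t\to r\enspace.
\]
By Eq.~\eqref{eq:X}, $\|\X_{t+1}-\X_t\|=O(t^{1/4}S_t)$. As $r>0$, all three upper limits are at most $r$. The variable $Z_t$ is independent of $\F_t$ and has a bounded density, so $\Pr(|Y_{t+1}|\le t^{-2}S_t)=O(t^{-2})$. The Borel--Cantelli lemma now gives the first two limits.

The third requires control of the sign of $Y_t$. Let $W_t=|Y_0|+\sum_{k<t}S_k(1+|Z_k|)$, so that $|Y_t|\le W_t$ and $\frac1t\ln W_t\to r$. For $k\ge1$ put
\[
J_k=\ln\frac{W_{k+1}}{W_k}=\ln\Big(1+\frac{S_k}{W_k}(1+|Z_k|)\Big)\enspace.
\]
Since $W_k\ge S_{k-1}$ and $\ln(S_k/S_{k-1})$ has bounded moments, so has $J_k$. Let $\epsilon=r/(2+2\E|Z|)$, and call $k$ \emph{good} if $S_k\ge\epsilon W_k$. This event belongs to $\F_k$.

Fix $\delta\in(0,1)$ and let $I_t$ be the set of integers in $[(1-\delta)t,t)$. The sum of the $J_k$ over $I_t$ is $\delta rt+o(t)$. The indices that are not good contribute at most $\epsilon\sum_{k\in I_t}(1+|Z_k|)=\delta rt/2+o(t)$, and each term is eventually at most $t^{1/4}$. So almost surely, for large $t$, the set $I_t$ contains at least $\lceil\sqrt t\,\rceil$ good indices.

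Call a good index $k$ \emph{successful} if $Z_k\ge1+1/\epsilon$. Given $\F_k$, this has a fixed probability $\rho>0$, and it implies $Y_{k+1}\ge-W_k+S_k+S_k/\epsilon\ge S_k$. By successive conditioning, the probability that the first $\lceil\sqrt t\,\rceil$ good indices of $I_t$ exist and are all unsuccessful is at most $(1-\rho)^{\sqrt t}$, which is summable. Hence almost surely, for large $t$,
\[
\max_{k\le t}Y_k\ge\min_{k\in I_t}S_k=e^{(1-\delta)rt+o(t)}\enspace.
\]
Letting $\delta\to0$ along a sequence completes the proof.
\qed\end{proof}

For $\mu=1$, $\psi=\psi_2$ and $c_1=c_\mu=0$, part (i) is Theorem~2 of \cite{cah}, and part (ii) answers the question left open after that theorem.

Proposition~\ref{pr:collapse} does need a hypothesis. Take $n\ge2$, $c_1=0$, $\lambda=3$ and $\bs w=(\frac12,\frac12,0)$. Then $\E Q=(3-\E\NN_{(1)}^2)/2<1$. By the formulas in its proof, the increments of $\ln(R_t/s_t)$ are i.i.d.\ with mean $c_\mu(1-\E Q)+O(c_\mu^2)$. For small $c_\mu>0$, the matrix $\C_t/s_t$ is therefore unbounded.

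\section{Study of the growth rate $\gamma$}\label{sec:gamma}

To verify \eqref{eq:A} we need a lower bound on $\gamma$ that does not involve $\pi$. We begin with two estimates on order statistics.

\begin{lemma}\label{lem:order}
If $\mu\le\lambda/2$, then $\E Q\ge1$. If also $\lambda\ge6$, then $m\ge0.7\sqrt{\max(\nu,3)}$.
\end{lemma}
\begin{proof}
Write $\bs w=\sum_{j\le\mu}\delta_j\bs1_j$, where $\delta_j=w_j-w_{j+1}\ge0$ and $\bs1_j=\e_1+\dots+\e_j$. Then $\sum_jj\delta_j=1$ and $\|\bs w\|\le\sum_j\sqrt j\,\delta_j$.

Let $j\le\lambda/2$, and let $F_j$ be the distribution function of the $j$th largest of $\lambda-1$ independent standard normal variables. Integration by parts gives
\[
\sum_{i\le j}\E(\NN_{(i)}^2-1)=\lambda\,\E\big((\NN^2-1)F_j(\NN)\big)=\lambda\,\E\big(\NN F_j'(\NN)\big)\enspace.
\]
The density $F_j'(x)$ is proportional to $\varphi(x)\Phi(x)^{\lambda-1-j}\Phi(-x)^{j-1}$, so $F_j'(x)\ge F_j'(-x)$ for $x\ge0$. The sum is thus non-negative, and $\E Q\ge\sum_jj\delta_j=1$.

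Let $m_j=\sum_{i\le j}\E\NN_{(i)}$. For independent standard normal $G_i$, minimizing at a median gives
\[
\frac2\lambda\,m_{\lfloor\lambda/2\rfloor}=\E\min_z\frac1\lambda\sum_{i\le\lambda}|G_i-z|\enspace.
\]
This is non-decreasing in $\lambda$: a mean of $\lambda+1$ terms is the average of its leave-one-out means, and the minimum of an average is at least the average of the minima. For $\lambda=6$ the three largest expected order statistics are $1.267$, $0.642$ and $0.202$ to three decimals \cite{harter}, with mean above $0.7$. As $m_j/j$ is non-increasing in $j$, we get $m_j\ge0.7j$ for $\lambda\ge6$ and $j\le\lambda/2$. Also $m_1\ge1.26$ and $m_2\ge1.9$, since these increase with $\lambda$. Hence $m_j\ge0.7\sqrt{3j}$ for all $j\le\lambda/2$. Inserting the two bounds in $m=\sum_j\delta_jm_j/\|\bs w\|$ gives $m\ge0.7\sqrt\nu$ and $m\ge0.7\sqrt3$.
\qed\end{proof}

\begin{proposition}\label{pr:lower}
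Suppose $\E Q\ge1$. Put $\eta=a/2$ and
\[
h=1-c_1-\frac{c_\mu^2w_1}{1-c_1}\enspace,\qquad g=\sqrt{h\,(1-c_c^2/4)}+\frac{\tau m}2-1\enspace.
\]
If $g\ge0$, then $\gamma\ge\gamma_+-\gamma_-$, where
\begin{equation}\label{eq:lower}
\gamma_+=\ln\Big(1+\frac g{1+\eta}\Big)\enspace,\qquad\gamma_-=\frac{(1+\eta)^2(\tau^2+c_\mu w_1)}{8\kappa}\enspace.
\end{equation}
\end{proposition}
\begin{proof}
A $\Lambda$-Lipschitz function $F$ of a standard normal vector satisfies
\begin{equation}\label{eq:gauss}
\Var F\le\E\|\nabla F\|^2\enspace,\qquad\ln\E e^F\le\E F+\Lambda^2/2
\end{equation}
\cite[Theorems~3.20 and~5.5]{blm}. Sorting is $1$-Lipschitz and almost everywhere locally a permutation, so both inequalities apply to functions of $\bs x_t$.

Let $H=\kappa+c_\mu Q_t$, so that $\E H\ge1-c_1>c_\mu$. The first inequality and Jensen's inequality give $\Var\sqrt H\le c_\mu w_1\E(1-\kappa/H)\le c_\mu^2w_1\E Q/\E H$. Hence
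\[
(\E\sqrt H)^2\ge\kappa+c_\mu\E Q\,\Big(1-\frac{c_\mu w_1}{1-c_1}\Big)\ge h\enspace.
\]
For $t\ge1$ consider $L_t=\sqrt{s_t}\,(1+\eta y_t)$, which has the same growth rate $\gamma$ as $\sqrt{s_t}$. With $A=ay_t+\tau Z_t$, the Cauchy--Schwarz inequality and $c_c/2+\eta=1/2$ give
\[
L_{t+1}/\sqrt{s_t}=\sqrt{H+A^2}+\eta A\ge\sqrt{1-c_c^2/4}\,\sqrt H+A/2\enspace.
\]
Given $\F_t$, the right-hand side has mean at least $1+\eta y_t+g$. It follows that $\ln\E(L_{t+1}/L_t\mid\F_t)\ge\gamma_+$.

To exchange logarithm and expectation, note that $\ln(L_{t+1}/\sqrt{s_t})=\Gamma(\bs z)$, where
\[
\bs z=\big(A,\sqrt{c_\mu w_1}\,x_{t,1},\dots,\sqrt{c_\mu w_\lambda}\,x_{t,\lambda}\big)\enspace,\quad\Gamma(\bs z)=\ln\big(\sqrt{\kappa+\|\bs z\|^2}+\eta[\bs z]_1\big)\enspace.
\]
The map $\bs x_t\mapsto\bs z$ is Lipschitz with constant $\sqrt{\tau^2+c_\mu w_1}$. Writing $N=\sqrt{\kappa+\|\bs z\|^2}$ and $\theta=[\bs z]_1/N\in[-1,1]$, we have
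\[
2\sqrt\kappa\,\|\nabla\Gamma\|=\frac{2(\sqrt\kappa/N)\,\|\bs z/N+\eta\e_1\|}{1+\eta\theta}\le\frac{1+2\eta\theta+\eta^2}{1+\eta\theta}\le1+\eta\enspace.
\]
The first inequality is $2uv\le u^2+v^2$, and the second is $\eta(1-\eta)(1-\theta)\ge0$. Eq.~\eqref{eq:gauss} now yields $\E(\ln(L_{t+1}/L_t)\mid\F_t)\ge\gamma_+-\gamma_-$. The conditional variances are bounded, so the law of large numbers for martingale differences concludes the proof.
\qed\end{proof}

The default population \cite{tutorial} has $\lambda=4+\lfloor3\ln n\rfloor$, $\mu=\lfloor\lambda/2\rfloor$, and $w_i$ proportional to $\ln\frac{\lambda+1}2-\ln i$ for $i\le\mu$. For the learning rates we take
\begin{equation}\label{eq:default}
c_c=\frac{4+\nu/n}{n+4+2\nu/n}\,,\quad c_1=\frac2{(n+1.3)^2+\nu}\,,\quad0\le c_\mu\le\frac{2(\nu+1/\nu-7/4)}{(n+2)^2+\nu}\,.
\end{equation}
These are the default values of $c_c$ and $c_1$, and the range of $c_\mu$ contains its default value.

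\begin{theorem}\label{th:default}
With the learning rates of Eq.~\eqref{eq:default}, condition \eqref{eq:A} holds for the default population in every dimension $n\ge2$. For $n\ge10$ it holds for all $\lambda\ge6$ and all weights with $\mu\le\lambda/2$ and $\nu\le n/2$. In these cases Theorem~\ref{th:main} applies with $\Delta>0$ and $\gamma>0$.
\end{theorem}
\begin{proof}
Let $n\ge10$. The default population satisfies $\nu\le\mu\le n/2$, so it suffices to prove the second assertion. As $c_c$ increases with $\nu/n\le1/2$, Eq.~\eqref{eq:default} gives
\begin{gather*}
\frac4{n+4}\le c_c\le\frac{4.5}{n+5}\le0.3\enspace,\qquad b^2\ge1.7c_c\ge\frac{6.8}{n+4}\enspace,\\
\frac2{(n+2)^2}\le c_1\le\frac2{(n+1.3)^2}\le0.016\enspace,\qquad c_\mu\le\frac n{(n+2)^2}\le0.07\enspace.
\end{gather*}
Hence $\kappa\ge0.91$, $\sqrt{c_1}/b\le0.18$ and $c_\mu/b^2\le0.148$. Also $c_\mu w_1\le c_1\sqrt\nu$, since $c_\mu\le\nu c_1$ and $w_1\le\nu^{-1/2}$.

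Put $\zeta=0.35\,b\sqrt{c_1\max(\nu,3)}$. Then $\zeta\le0.35\sqrt n/(n+1.3)\le0.1$, and $\tau m/2\ge\zeta$ by Lemma~\ref{lem:order}. The bounds above give
\[
\tau^2\le c_1\le0.3\,\zeta\enspace,\qquad c_\mu w_1\le0.52\,\zeta\enspace,\qquad\frac{c_c^2}\zeta\le\frac{(n+2)\,(4.5/(n+5))^{3/2}}{0.35\sqrt{10.2}}\le1.8\enspace,
\]
the last fraction being largest at $n=10$. Thus $h\ge1-0.34\zeta$ and
\[
g\ge\sqrt{1-0.79\zeta}+\zeta-1\ge0.59\,\zeta\enspace.
\]
As $1+\eta\le3/2$, we obtain $\gamma_+\ge0.38\zeta$ and $\gamma_-\le0.26\zeta$, so $\gamma\ge0.12\zeta$. On the other hand $\vartheta\le0.148$, and
\[
\vartheta\ln\frac1\kappa\le c_\mu w_1\,\frac{c_1+c_\mu}{\kappa b^2}\le0.52\,\zeta\cdot0.2<0.2\,\zeta\le2\gamma(1-\vartheta)\enspace.
\]

For $2\le n\le9$ we evaluate Eq.~\eqref{eq:lower} directly, replacing $m$ by the lower bound $1.2$ from Lemma~\ref{lem:order}. Lowering $c_\mu$ increases $g$, $\gamma_+-\gamma_-$ and $\kappa$ and decreases $\vartheta$, so only the largest $c_\mu$ needs checking. Table~\ref{tab} lists the values. In each column $g>0$, $\gamma>0.02$, $\kappa>0.75$ and $\vartheta<0.006$, which implies \eqref{eq:A}.
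\qed\end{proof}

\begin{table}
\centering
\caption{Default parameters with the largest $c_\mu$ of Eq.~\eqref{eq:default}, to three decimals, and the terms of Eq.~\eqref{eq:lower} for $m=1.2$. The term $\gamma_+$ is rounded down and $\gamma_-$ is rounded up.}\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|cccccccc}
$n$&2&3&4&5&6&7&8&9\\\hline
$\lambda$&6&7&8&8&9&9&10&10\\
$\nu$&2.029&2.255&2.600&2.600&2.841&2.841&3.167&3.167\\
$w_1$&0.637&0.586&0.530&0.530&0.494&0.494&0.456&0.456\\
$c_c$&0.625&0.559&0.500&0.450&0.409&0.373&0.344&0.318\\
$c_1$&0.155&0.096&0.065&0.047&0.036&0.028&0.022&0.018\\
$c_\mu$&0.086&0.070&0.064&0.048&0.043&0.034&0.034&0.028\\\hline
$\gamma_+$&0.072&0.062&0.052&0.045&0.039&0.034&0.030&0.027\\
$\gamma_-$&0.044&0.027&0.019&0.014&0.011&0.008&0.007&0.006
\end{tabular}
\end{table}

\section{Summary}\label{sec:summary}

Theorem~\ref{th:main} extends the divergence theorem of \cite{cah} from the $(1,\lambda)$-CSA-ES to the $(\mu/\mu_w,\lambda)$-CMA-ES with both cumulative paths and either step-size rule. Under \eqref{eq:A}, and in particular for the default parameters in every dimension $n\ge2$, the normalized covariance matrix tends to a random matrix of rank one, and the step-size keeps exactly the rate $\Delta$ that it has with a fixed covariance matrix. This rate is positive unless all $\lambda$ weights are equal or $(\lambda,c)=(2,1)$. The parent and its best $f$-value so far diverge at the rate $\Delta+\gamma$. The contributions of the two adaptation mechanisms thus add up, and covariance matrix adaptation strictly accelerates the divergence. We have not determined the rates for non-zero learning rates that violate \eqref{eq:A}, nor for variants with negative weights or a stalled rank-one path.

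\begin{thebibliography}{99}

\bibitem{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{breiman}
L.~Breiman. The strong law of large numbers for a class of Markov chains. \emph{Ann. Math. Statist.}, 31:801--803, 1960.

\bibitem{cck}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162:47--70, 2015. arXiv:1301.4807.

\bibitem{cah}
A.~Chotard, A.~Auger, and N.~Hansen. Cumulative step-size adaptation on linear functions. In \emph{PPSN XII}. Springer, 2012. arXiv:1212.0139.

\bibitem{cahtr}
A.~Chotard, A.~Auger, and N.~Hansen. Cumulative step-size adaptation on linear functions: Technical report. arXiv:1206.1208, 2012.

\bibitem{constraint}
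A.~Chotard, A.~Auger, and N.~Hansen. Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. \emph{Evolutionary Computation}, 23(4), 2015. arXiv:1510.04409.

\bibitem{df}
L.~E. Dubins and D.~A. Freedman. Invariant probabilities for certain Markov processes. \emph{Ann. Math. Statist.}, 37:837--848, 1966.

\bibitem{thesis}
A.~Gissler. \emph{Linear convergence of evolution strategies with covariance matrix adaptation}. PhD thesis, Institut Polytechnique de Paris, 2024.

\bibitem{gissler26}
A.~Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

\bibitem{gwah}
A.~Gissler, S.-C. Wolf, A.~Auger, and N.~Hansen. Irreducibility of nonsmooth state-space models with an application to CMA-ES. arXiv:2409.20107, 2024.

\bibitem{tutorial}
N.~Hansen. The CMA evolution strategy: A tutorial. arXiv:1604.00772, 2016.

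\bibitem{ho01}
N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evolutionary Computation}, 9(2):159--195, 2001.

\bibitem{harter}
H.~L. Harter. Expected values of normal order statistics. \emph{Biometrika}, 48:151--165, 1961.

\bibitem{kai}
O.~Krause, D.~R. Arbon\`es, and C.~Igel. CMA-ES with optimal covariance update and storage complexity. In \emph{Advances in Neural Information Processing Systems 29}, pages 370--378, 2016.

\bibitem{tah}
C.~Tour\'e, A.~Auger, and N.~Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. \emph{J. Global Optim.}, 86, 2023. arXiv:2107.08847.

\end{thebibliography}

\end{document}
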